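\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newcommand{\OPT}{OPT}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ext}{\textsc{Extend}}

\begin{document}

\title{Tight NP-hardness of approximation for the\\ individually fair $k$-center with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The individually fair $k$-center with outliers (IF$k$CO) asks for $k$ centers that serve all but $q$ of $n$ vertices in a metric space. It minimizes the largest ratio between the service distance of a vertex and its neighborhood radius, which is the distance to its $\lceil (n-q)/k\rceil$th nearest neighbor. Han, Xu, Xu and Yang showed that ratio $2$ can always be reached, and deduced a $4$-approximation.

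We determine exactly which gaps are hard. For fixed rationals $1/2\le\alpha\le\beta$, telling an optimum of at most $\alpha$ from an optimum above $\beta$ is NP-hard if $\beta<\min\{3\alpha,2\}$, and takes polynomial time otherwise. The optimal value can be estimated within a factor of $3$ in polynomial time. Unless $\mathrm{P}=\mathrm{NP}$, no smaller factor is possible, and the ratio $2$ cannot be improved even when ratio $2/3$ is known to be attainable. The hardness survives a small linear number of additional centers and outliers.

We also construct solutions of ratio at most three times the optimum. This takes polynomial time if one additional center is allowed, or if the number of distinct radii is fixed. Without an additional center, we obtain the factor $3+\varepsilon$ in polynomial time when the radii are within a fixed factor of each other, and in time $n^{O(\sqrt{k}/\varepsilon)}$ in general. A polynomial-time $3$-approximation that respects both budgets on all instances remains open.

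\medskip\noindent\textbf{Keywords:} $k$-center $\cdot$ Individual fairness $\cdot$ Outliers $\cdot$ Hardness of approximation
\end{abstract}

\section{Introduction}

The approximability of the basic center problems is known exactly. The best possible factor is $2$ for the $k$-center \cite{g,hs85,hn}, and it is still $2$ when outliers may be discarded \cite{cgk}.

Individual fairness was brought into this setting by Jung et al.~\cite{jkl}. In their individually fair $k$-center (IF$k$C), the distance from a vertex to its center is measured in units of the distance to its $\lceil n/k\rceil$th nearest neighbor. They show that the optimal ratio lies between $1/2$ and $2$ and is NP-hard to compute. Their notion has since been combined with other clustering costs \cite{mvi,vy}. Han et al.~\cite{hxxy} introduce the individually fair $k$-center with outliers (IF$k$CO), in which $q$ vertices may stay unserved and a neighborhood has $\lceil (n-q)/k\rceil$ vertices. Their algorithms always reach ratio $2$. Since the optimum is again at least $1/2$, they are $4$-approximations.

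Both problems are special cases of priority problems, in which every vertex comes with an arbitrary radius. Without outliers, Plesn\'{\i}k's algorithm \cite{p} gives the factor $2$. With outliers, Bajpai et al.~\cite{bccn} give the factor $9$, and Chekuri and Song \cite{cs} improve it to $1+3\sqrt3$, and to $3.94$ for three distinct radii. For two distinct radii, Bajpai et al.\ obtain the factor $3$ and observe that beating it is NP-hard.

However, that lower bound needs radii that can be chosen freely. In the IF$k$CO the data determine the radii, nearby vertices have similar radii, and the size of a neighborhood is tied to $k$ and $q$. These restrictions are what makes the factor $4$ easy to obtain. They leave it unclear whether outliers make individual fairness any harder. To our knowledge, no factor below $4$ and no lower bound above $2$ has been published for the IF$k$CO.

We show that outliers move the threshold of NP-hardness up to exactly $3$. Write $\OPT$ for the optimal ratio. There are four contributions.
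\begin{itemize}
\item Contribution 1: For every rational $\alpha\in[1/2,2/3]$, it is NP-hard to tell $\OPT\le\alpha$ from $\OPT\ge3\alpha$ (Theorem~\ref{thm:hard}). This is the main result. It persists with $\delta k$ additional centers and $\delta n$ additional outliers, for an absolute constant $\delta>0$. The case $\alpha=2/3$ shows that the ratio $2$ of Han et al.\ is the best possible even on instances that have a solution three times better.

\item Contribution 2: A number $\hat\alpha$ with $\hat\alpha\le\OPT\le\min\{3\hat\alpha,2\}$ can be computed in polynomial time (Theorem~\ref{thm:gap}). Hence the hardness is tight for every $\alpha\ge1/2$.

\item Contribution 3: With the budgets $k$ and $q$ respected, we give a $3$-approximation in time $n^{O(t)}$ for $t$ distinct radii. We also give a $(3+\varepsilon)$-approximation in time $n^{O(1+\varepsilon^{-1}\min\{\log\Delta,\sqrt k\})}$, where $\Delta$ is the ratio of the largest to the smallest positive radius (Theorem~\ref{thm:exact}). The hard instances have $t\le6$ and $\Delta=4$.

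\item Contribution 4: On every instance, ratio $\min\{3\,\OPT,2\}$ can be reached in polynomial time with $k+1$ centers and $q$ outliers (Theorem~\ref{thm:plus}). By Contribution 1, this guarantee is the best possible for such algorithms unless $\mathrm{P}=\mathrm{NP}$.
\end{itemize}
We do not obtain the factor $3$ in polynomial time with exactly $k$ centers and $q$ outliers on all instances.

Several ingredients come from earlier work. Our reduction uses vertices of two different radii, as does the lower bound in \cite{bccn}, and it controls the size of a neighborhood by padding, as does the reduction in \cite{jkl}. The algorithms use the Lagrangian primal-dual method of Jain and Vazirani \cite{jv}, with the capped dual variables of Charikar et al.~\cite{ckmn} and the order of Plesn\'{\i}k \cite{p}. Passing between close dual solutions while losing at most one center at a time is an idea of Ahmadian et al.~\cite{answ}. The running time in terms of $\sqrt k$ uses the shifting technique \cite{hm}.

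Section 2 fixes the notation and explains why the obvious reduction fails. Section 3 constructs the hard instances. Section 4 presents two algorithms, one that respects the budgets and one that always runs in polynomial time. Section 5 discusses what is left open.

\section{Preliminaries}

\subsection{Problem descriptions}

An IF$k$CO instance consists of a set $V$ of $n$ vertices, rational metric distances $d_{ij}$, and integers $1\le k\le n$ and $0\le q<n$. Put
$$m=\lceil (n-q)/k\rceil .$$
The \emph{neighborhood radius} $NR_q(i)$ is the least $r$ such that at least $m$ vertices, counting $i$, lie within distance $r$ of $i$. The triangle inequality gives
\begin{equation}\label{eq:lip}
|NR_q(i)-NR_q(j)|\le d_{ij}\qquad\text{for all } i,j\in V.
\end{equation}
A solution $(S,O)$ consists of centers $S\subseteq V$ and outliers $O\subseteq V$. It is \emph{feasible} if $|S|\le k$ and $|O|\le q$. Each vertex $i\notin O$ is served by a nearest center, at distance $d(i,S)$. The \emph{fairness ratio} of the solution is the least $\alpha\ge0$ with
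$$d(i,S)\le\alpha\cdot NR_q(i)\qquad\text{for all } i\in V\setminus O,$$
and is infinite if there is no such $\alpha$. We write $\OPT$ for the least fairness ratio of a feasible solution. When a solution exceeds a budget, the radii and $\OPT$ still refer to the given $k$ and $q$.

We use two known results. Below, $\tau(G)$ is the size of a minimum vertex cover of a graph $G$.

\begin{thm}[\cite{hxxy}]\label{thm:han}
A feasible solution of fairness ratio at most $2$ can be found in polynomial time for every {\rm IF$k$CO} instance.
\end{thm}

\begin{thm}[\cite{ak,cc}]\label{thm:vc}
There is a constant $\gamma>0$ for which the following is NP-hard. Given a graph $G$ with $\nu$ nodes and maximum degree $3$, and an integer $1\le\kappa\le\nu$, distinguish $\tau(G)\le\kappa$ from $\tau(G)\ge\kappa+\gamma\nu$.
\end{thm}

\subsection{An attempt}

A reduction has to prescribe the radii of some vertices. The natural way to give a vertex the radius $r$ is to attach $m$ private vertices to it at distance $r$, and to let a common remote center serve all attached vertices. Suppose that $c$ vertices are treated in this way. Then $cm\le n-q\le km$, so $k\ge c$. There are as many centers as treated vertices, and the budget no longer forces a hard choice among them.

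We therefore need padding that uses up centers while adding fewer than $m$ vertices for each of them. It must need these centers at every ratio below $3\alpha$, although they suffice at ratio $\alpha$. The following pattern of overlapping neighborhoods will provide this.

\medskip\noindent{\bf Example 1.} A \emph{pad} has three \emph{anchors} and four \emph{blocks} of $m/2$ vertices each. For every anchor and every pair of blocks it has one \emph{class}, so there are $18$ classes. The members of a class will be close to its anchor and will have its two blocks as their neighborhood. Thus three anchors share blocks of total size only $2m$.

\begin{obs}\label{obs:pad}
If at most $c$ of the seven anchors and blocks of a pad are marked, then at least $2(3-c)$ of its classes have neither a marked anchor nor a marked block.
\end{obs}
\begin{proof}
We may assume $c\le2$. With $x$ anchors and $y$ blocks marked, there are $(3-x)\binom{4-y}{2}$ such classes. If $y\le1$, this is at least $3(3-c)$. If $y=2$, then $x=0$ and $c=2$, and it equals $3$.
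\end{proof}

\section{Hard instances for the IF$k$CO}

Throughout this section, $\alpha\in[1/2,2/3]$ is rational, $G$ is a graph with $\nu$ nodes, at least one edge and maximum degree at most $3$, and $1\le\kappa\le\nu$. The integer $N\ge1$ is a parameter.

\subsection{The construction}

Set
$$m=50N,\qquad k=\kappa+15\nu+2,\qquad q=(\nu-\kappa)(N+1).$$
There are four kinds of vertices: anchors, satellites, leaves and hubs. The satellites are divided into classes of size $N$. Each class has a \emph{scale} $\rho\in\{1,2\}$, one or two anchors, and $m$ leaves. Its satellites and leaves are said to have scale $\rho$ as well.
\begin{itemize}
\item For each node $w$ of $G$, create an anchor, also called $w$, and a \emph{node class} of scale $1$ with the anchor $w$ and $m$ private leaves.
\item For each edge $ww'$ of $G$, create an \emph{edge class} of scale $2$ with the anchors $w,w'$ and $m$ private leaves.
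\item Create $5\nu$ disjoint pads as in Example 1. Their blocks consist of leaves. Their classes have scale $1$, and the leaves of a class are those of its two blocks.
\item Create two hubs, one of scale $1$ and one of scale $2$.
\end{itemize}
Since $G$ has at most $1.5\nu$ edges, we have created at most $12.5m\nu$ leaves. The number of other vertices is at most $2+16\nu+92.5N\nu<2.5m\nu$. The total is below $mk$. Add \emph{spare} leaves of scale $1$, which belong to no class, until $n=mk+q$. Then $\lceil(n-q)/k\rceil=m$, as the notation requires.

Join the vertices by the following links.
\begin{itemize}
\item A satellite of scale $\rho$ is linked to each anchor of its class, with length $\alpha\rho$.
\item A satellite of scale $\rho$ is linked to each leaf of its class, with length $\rho$.
\item A leaf of scale $\rho$ is linked to the hub of scale $\rho$, with length $3\alpha\rho/2$.
\end{itemize}
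The resulting network is connected, and $d$ is its shortest-path metric. We will often use the inequalities $\rho/2\le\alpha\rho\le3\alpha\rho/2\le\rho$.

The two scales have different roles. A center in an edge class can serve all adjacent edge classes, so it acts like two nodes of a vertex cover. But it is too far away to serve a node class, and so it costs $N$ outliers.

\subsection{The analysis}

\begin{obs}\label{obs:radii}
The neighborhood radius is $\rho$ for a satellite of scale $\rho$, $1+\alpha$ for an anchor, $3\alpha\rho/2$ for the hub of scale $\rho$, and $3\alpha\rho$ for a leaf of scale $\rho$.
\end{obs}
\begin{proof}
In each case we exhibit $m$ vertices within the stated distance, and check that fewer than $m$ are strictly closer.

A satellite has the $m$ leaves of its class within distance $\rho$. A shorter path cannot begin with a link to a leaf, so it begins with a link to an anchor. For $\rho=1$ it ends there, since $2\alpha\ge1$. For $\rho=2$ it can only go on to a satellite of a node class, since $4\alpha\ge2$. At most $2N+3$ vertices are closer.

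An anchor belongs to a class of scale $1$, whose leaves are within distance $1+\alpha$. A simple path of two links from an anchor ends at a leaf and has length at least $1+\alpha$, or ends at another anchor and has length $4\alpha\ge1+\alpha$. So only the anchor and its at most $6N$ satellites can be closer.

A hub has at least $m$ links, all of length $3\alpha\rho/2$.

A leaf has all leaves of its scale within distance $3\alpha\rho$. A shorter path that begins with the link to the hub ends there. Otherwise it leads to one of at most $9N$ satellites. It cannot go on to a leaf, since $2\rho\ge3\alpha\rho$. It can go on to one of at most three anchors, and it ends there because $\rho+\alpha\rho+\alpha\ge3\alpha\rho$ for $\rho\in\{1,2\}$. At most $9N+5$ vertices are closer.
\end{proof}

Say that a vertex $s$ \emph{reaches} a class $C$ of scale $\rho$ if $d_{is}<3\alpha\rho$ for some satellite $i$ of $C$. In a solution of fairness ratio below $3\alpha$, a class that no center reaches consists of outliers.

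\begin{obs}\label{obs:reach}
A vertex that reaches a class $C$ is one of the following:
\begin{enumerate}
\item[(a)] a leaf or an anchor of $C$;
\item[(b)] a satellite of a class that shares an anchor with $C$ and has no larger scale than $C$;
\item[(c)] if $C$ is the class of an edge $ww'$, a leaf of the node class of $w$ or of $w'$.
\end{enumerate}
\end{obs}
\begin{proof}
Follow a simple path of length below $3\alpha\rho$ from a satellite of $C$. The satellite itself falls under (b). If the first link leads to a leaf, the path ends there, since a second link would bring the length to at least $\rho+3\alpha\rho/2\ge3\alpha\rho$.

Otherwise the first link leads to an anchor and has length $\alpha\rho$. A second link leads to a satellite of some scale $\rho'$ with $\alpha\rho'<2\alpha\rho$, so $\rho'\le\rho$. A third link has length at least $\alpha\rho'$, so it can exist only if $\rho=2$ and $\rho'=1$. It then leads to a leaf as in (c), at total length $3\alpha+1$. A fourth link would give at least $3\alpha+1+3\alpha/2\ge6\alpha$.
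\end{proof}

The next two lemmas treat the two sides of the gap.

\begin{lem}\label{lem:yes}
If $\tau(G)\le\kappa$, then $\OPT\le\alpha$.
\end{lem}
\begin{proof}
Take a vertex cover $K$ of size exactly $\kappa$. Select the anchors in $K$, the $15\nu$ anchors of the pads and the two hubs as centers. Select the nodes outside $K$ and the satellites of their node classes as outliers. These are $k$ centers and $q$ outliers. Every other satellite has a selected anchor, and every leaf has a selected hub. By Observation~\ref{obs:radii}, their ratios are at most $\alpha$ and $1/2$, respectively.
\end{proof}

\begin{lem}\label{lem:no}
Let $e\ge0$. A solution with at most $k+e$ centers and fairness ratio below $3\alpha$ has at least
$$N\bigl(\nu-\kappa\bigr)+N\bigl(\tau(G)-\kappa-4-2e\bigr)$$
outliers.
\end{lem}
\begin{proof}
Let $J$ be the set of nodes $w$ for which some center is the anchor $w$, or is a satellite or leaf of its node class. Let $I$ be the set of edges for which some center is a satellite or leaf of the edge class. Let $c_p$ be the number of centers in the $p$th pad. These three kinds of centers are distinct, so
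\begin{equation}\label{eq:budget}
|J|+|I|+\sum_{p=1}^{5\nu}c_p\le\kappa+15\nu+2+e .
\end{equation}
Let $Z$ be the set of edges that meet neither a node of $J$ nor an edge of $I$. The nodes of $J$, both ends of each edge of $I$, and one end of each edge of $Z$ form a vertex cover. Hence
\begin{equation}\label{eq:cover}
|J|+2|I|+|Z|\ge\tau(G).
\end{equation}

We count the classes that no center reaches. By Observation~\ref{obs:reach}, they include the classes of the $\nu-|J|$ nodes outside $J$ and of the edges in $Z$. In a pad, mark a block if it contains a center, and mark an anchor if it or one of its satellites is a center. At most $c_p$ objects of the $p$th pad are marked. By Observation~\ref{obs:reach}, a class of this pad is reached only if its anchor or one of its blocks is marked. By Observation~\ref{obs:pad}, at least $2(3-c_p)$ of its classes are not reached. Using \eqref{eq:budget} and then \eqref{eq:cover}, the number of classes not reached is at least
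\begin{align*}
\nu-|J|+|Z|+2\Bigl(15\nu-\sum_p c_p\Bigr)
&\ge\nu-|J|+|Z|+2\bigl(|J|+|I|-\kappa-2-e\bigr)\\
&\ge\nu+\tau(G)-2\kappa-4-2e .
\end{align*}
Each of them consists of $N$ outliers.
\end{proof}

Lemmas \ref{lem:yes} and \ref{lem:no} lead to the main result.

\begin{thm}\label{thm:hard}
There is a constant $\delta>0$ such that, for every rational $\alpha\in[1/2,2/3]$, it is NP-hard to distinguish the following two cases for an {\rm IF$k$CO} instance.
\begin{enumerate}
\item[(i)] $\OPT\le\alpha$.
\item[(ii)] Every solution with at most $(1+\delta)k$ centers and at most $q+\delta n$ outliers has fairness ratio at least $3\alpha$.
\end{enumerate}
This holds even if $m$ is an absolute constant and the radii take at most six values, all within a factor of $4$ of each other.
\end{thm}
\begin{proof}
Take $(G,\kappa)$ and $\gamma$ from Theorem~\ref{thm:vc}, and put $N=\lceil4/\gamma\rceil$ and $\delta=1/(1000N)$. We may assume $\nu\ge4N$. The instance has $k\le17\nu$ and $n\le852N\nu$, and it is built in polynomial time. By Observation~\ref{obs:radii}, its radii are $1$, $2$, $1+\alpha$, $3\alpha/2$, $3\alpha$ and $6\alpha$.

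If $\tau(G)\le\kappa$, then (i) holds by Lemma~\ref{lem:yes}. Suppose that $\tau(G)\ge\kappa+\gamma\nu$, and apply Lemma~\ref{lem:no} with $e=\delta k$. We have $N(\nu-\kappa)\ge q-\nu$, $N\gamma\nu\ge4\nu$, $4N\le\nu$ and $2Ne\le\nu$. So a solution with at most $(1+\delta)k$ centers and ratio below $3\alpha$ has at least $q+\nu>q+\delta n$ outliers. This is (ii).
\end{proof}

\section{Matching algorithms for the IF$k$CO}

Both algorithms solve a covering problem. We are given a set $W\subseteq V$, a radius $R(i)\ge0$ for each $i\in W$, and a budget $0\le k\le n$. Put $B(i)=\{s\in V:d_{is}\le R(i)\}$. A set $S\subseteq V$ \emph{covers} $i\in W$ if $d(i,S)\le3R(i)$. We compare the number of covered vertices with the standard relaxation \cite{bccn}
$$LP(W,R,k)=\max\Bigl\{\sum_{i\in W}x_i:\ x_i\le\sum_{s\in B(i)}y_s,\ \ 0\le x_i\le1,\ \ \sum_{s\in V}y_s\le k,\ \ y\ge0\Bigr\}.$$

For an IF$k$CO instance, let $A$ consist of $0$ and all numbers $d_{ij}/NR_q(i)$ with $NR_q(i)>0$. Let $\hat\alpha$ be the least $\alpha\in A$ with $LP(V,\alpha NR_q,k)\ge n-q$. Since $\OPT\in A$ and an optimal solution gives a feasible point of the relaxation, $\hat\alpha$ exists and
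$$\hat\alpha\le\OPT .$$
It can be computed in polynomial time.

Consider weights $a\in[0,1]^W$ and a price $\lambda\ge0$. The \emph{load} of $s\in V$ is $\sum_{i:\,s\in B(i)}a_i$. If this load equals $\lambda$, then $(s,T)$ with $T=\{i\in W:s\in B(i),\ a_i>0\}$ is a \emph{star} of $(a,\lambda)$, with \emph{center} $s$ and \emph{core} $T$. A vertex $i\in W$ is \emph{unsaturated} if $a_i<1$. A star $(s,T)$ is a \emph{witness} for $i$ if $s\in B(i)$ and $R(j)\le R(i)$ for all $j\in T$. We call $(a,\lambda)$ \emph{proper} if all loads are at most $\lambda$ and every unsaturated vertex has a witness.

The pair $(0,0)$ is proper, and all vertices are unsaturated in it. A proper pair of price $n$ has no unsaturated vertex, because a witness for such a vertex would have load below $n$. For every proper pair, splitting $x_i$ into $(1-a_i)x_i+a_ix_i$ gives
\begin{equation}\label{eq:dual}
LP(W,R,k)\le\sum_{i\in W}(1-a_i)+k\lambda .
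\end{equation}

We work with families of stars, which may come from different pairs. A family covers the vertices that its centers cover. The operation $\Ext(\F;a,\lambda)$ does the following for a proper pair $(a,\lambda)$: as long as some unsaturated vertex is not covered by $\F$, it adds a witness for that vertex to $\F$. It stops after at most $n$ additions. Two observations drive both algorithms.

\begin{obs}\label{obs:ext}
A star added by $\Ext$ has a core disjoint from all cores already in $\F$.
\end{obs}
\begin{proof}
Let $(s,T)$ be added as a witness for $i$, and suppose that $j\in T\cap T'$ for some $(s',T')\in\F$. Then
$$d_{is'}\le d_{is}+d_{sj}+d_{js'}\le R(i)+2R(j)\le3R(i),$$
so $i$ was already covered.
\end{proof}

Call proper pairs $(a,\lambda)$ and $(a',\lambda')$ with $\lambda\le\lambda'$ \emph{close} if $\|a-a'\|_1+k(\lambda'-\lambda)<1$.

\begin{obs}\label{obs:count}
Let $\F$ consist of stars of two close pairs $(a,\lambda)$ and $(a',\lambda')$. Suppose that $\F$ covers every $i$ with $a'_i<1$ and contains $k$ stars with pairwise disjoint cores. Then $\F$ covers at least $\lfloor LP(W,R,k)\rfloor$ vertices.
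\end{obs}
\begin{proof}
Let $C$ be the covered set. It contains the $k$ disjoint cores, and each of them has weight at least $\lambda$ under $a$ or under $a'$. So $\sum_{i\in C}a'_i\ge k\lambda-\|a-a'\|_1>k\lambda'-1$. By \eqref{eq:dual},
$$|C|=\sum_{i\in C}(1-a'_i)+\sum_{i\in C}a'_i>\sum_{i\in W}(1-a'_i)+k\lambda'-1\ge LP(W,R,k)-1 .$$
The claim follows because $|C|$ is an integer.
\end{proof}

\subsection{A basic algorithm}

The basic algorithm raises the price in small steps. Let $t$ be the number of distinct values of $R$. The following lemma describes one step.

\begin{lem}\label{lem:step}
Given a proper pair $(a,\lambda)$ and $\eta>0$, one can compute in polynomial time a proper pair $(a',\lambda+\eta)$ with $\|a-a'\|_1\le(1+n^2)^t\eta$. If $1$, $\lambda$ and all $a_i$ are integer multiples of $\eta$, then so are all $a'_i$.
\end{lem}
\begin{proof}
Split $W$ into groups $W_1,\dots,W_t$ of equal radius, in increasing order of radius. We define $a'$ group by group, regarding the weights of later groups as zero, and keep all loads at most $\lambda+\eta$. Put
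$$E_h=\eta+\sum_{i\in W_1\cup\dots\cup W_{h-1}}|a'_i-a_i| .$$

On $W_h$, first set $a'_i=\max\{0,a_i-E_h\}$. Consider a vertex $s$ that receives positive weight from $W_h$. Compared with $a$, its load from $W_h$ has fallen by at least $E_h$, and its load from the earlier groups has risen by less than $E_h$. So no load exceeds $\lambda+\eta$. Next raise the weights of $W_h$ one after another, each until it equals $1$ or some $s\in B(i)$ has load $\lambda+\eta$. In the second case no later group puts weight on $s$, so $s$ is the center of a witness for $i$. The final pair is therefore proper, and multiples of $\eta$ are preserved.

It remains to bound the change. For $i\in W_h$ we have $a'_i\ge a_i-E_h$. If $a'_i>a_i$, then $a_i<1$, so $i$ had a witness whose center $s$ received its whole load $\lambda$ from $W_1\cup\dots\cup W_h$. The new load of $s$ gives
$$\lambda-(E_h-\eta)-(n-1)E_h+(a'_i-a_i)\le\lambda+\eta,$$
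that is, $a'_i-a_i\le nE_h$. Thus $E_{h+1}\le(1+n^2)E_h$, and $E_1=\eta$ gives the bound.
\end{proof}

\begin{algorithm}[ht]
\caption{A Basic Algorithm for the Covering Problem.}
{\bf Input:} A set $W$, radii $R$ with $t$ distinct values, and a budget $k$.\\
{\bf Output:} A set of at most $k$ centers.
\begin{description}
\item[Step 1] Set $\eta:=1/((1+n^2)^t+k+1)$, $(a,\lambda):=(0,0)$ and $\F:=\Ext(\emptyset;a,\lambda)$. If $|\F|\le k$, go to Step 4.
\item[Step 2] Compute $(a',\lambda')$ with $\lambda'=\lambda+\eta$ by Lemma~\ref{lem:step}. Let $\mathcal L$ be the list of the stars now in $\F$. Update $\F:=\Ext(\F;a',\lambda')$.
\item[Step 3] For each $F\in\mathcal L$ in turn, update $\F:=\Ext(\F\setminus\{F\};a',\lambda')$, and go to Step 4 if $|\F|=k$. When $\mathcal L$ is exhausted, set $(a,\lambda):=(a',\lambda')$ and return to Step 2.
\item[Step 4] Output the centers of $\F$.
\end{description}
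\end{algorithm}

\begin{lem}\label{lem:basic}
Algorithm 1 runs in time $n^{O(t)}$ and outputs at most $k$ centers that cover at least $\lfloor LP(W,R,k)\rfloor$ vertices.
\end{lem}
\begin{proof}
If the algorithm stops after Step 1, it covers all of $W$. Otherwise $|\F|>k$ at the start, and each update lowers $|\F|$ by at most one. In the round with $\lambda'=n$ nothing is added, so completing that round would empty $\F$. Hence $|\F|=k$ occurs within $n/\eta=n^{O(t)}$ rounds.

At the start of each round, $\F$ consists of stars of $(a,\lambda)$. During the round it consists of stars of $(a,\lambda)$ and $(a',\lambda')$, which are close by the choice of $\eta$. Its cores are pairwise disjoint by Observation~\ref{obs:ext}, and after each update it covers every $i$ with $a'_i<1$. So Observation~\ref{obs:count} applies when the algorithm stops.
\end{proof}

With $W=V$ and $R=\hat\alpha NR_q$, Lemma~\ref{lem:basic} shows that a feasible solution of ratio at most $3\hat\alpha$ exists, however large $t$ is. Together with Theorem~\ref{thm:hard}, this determines the hard gaps.

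\begin{thm}\label{thm:gap}
For every {\rm IF$k$CO} instance, the polynomial-time computable number $\hat\alpha$ satisfies
$$\hat\alpha\le\OPT\le\min\{3\hat\alpha,2\}.$$
For fixed rationals $1/2\le\alpha\le\beta$, distinguishing $\OPT\le\alpha$ from $\OPT>\beta$ is NP-hard if $\beta<\min\{3\alpha,2\}$, and can be done in polynomial time otherwise.
\end{thm}
\begin{proof}
The upper bounds on $\OPT$ come from Lemma~\ref{lem:basic} and Theorem~\ref{thm:han}. If $\beta\ge\min\{3\alpha,2\}$, test whether $\hat\alpha\le\alpha$. The test succeeds when $\OPT\le\alpha$, and its success implies $\OPT\le\beta$. If $\beta<\min\{3\alpha,2\}$, apply Theorem~\ref{thm:hard} with $\min\{\alpha,2/3\}$ in place of $\alpha$.
\end{proof}

We now bound the time needed to find a feasible solution. Let $\Delta$ be the ratio of the largest to the smallest positive neighborhood radius, or $1$ if no radius is positive. As above, running times omit factors polynomial in the length of the input numbers.

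\begin{thm}\label{thm:exact}
Let $\varepsilon\in(0,1]$ be rational. For an {\rm IF$k$CO} instance one can find a feasible solution of fairness ratio at most
\begin{enumerate}
\item[(i)] $3\,\OPT$ in time $n^{O(t)}$, where $t$ is the number of distinct neighborhood radii;
\item[(ii)] $(3+\varepsilon)\OPT$ in time $n^{O(1+\varepsilon^{-1}\log\Delta)}$;
\item[(iii)] $(3+\varepsilon)\OPT$ in time $n^{O(\sqrt k/\varepsilon)}$.
\end{enumerate}
\end{thm}
\begin{proof}
For (i), run Algorithm 1 with $W=V$ and $R=\hat\alpha NR_q$, and take the uncovered vertices as outliers. For (ii), first round the positive values of $R$ up to powers of $1+\varepsilon/3$. This does not decrease $LP(V,R,k)$, and it leaves $O(1+\varepsilon^{-1}\log\Delta)$ distinct values.

For (iii), the solution of Theorem~\ref{thm:han} suffices if $\OPT\ge2/3$. So assume $\OPT=\alpha<2/3$, and guess $\alpha\in A$. If an optimal center $s$ serves $i$, then \eqref{eq:lip} gives
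$$(1-\alpha)NR_q(i)\le NR_q(s)\le(1+\alpha)NR_q(i).$$
So the radii of the vertices served by $s$ are all zero, or are all positive and within a factor $(1+\alpha)/(1-\alpha)<5$ of each other. Give a vertex of positive radius the level $\lfloor\log_5NR_q(i)\rfloor$. Each optimal center serves at most two levels, and they are consecutive.

Let $p=\lceil\sqrt k\rceil$. Cut the levels into bands of $p$ consecutive levels, which can be done with $p$ different offsets. The vertices of radius zero form one more band. An optimal center serves two bands for at most one offset. Hence, for some offset, the set $X$ of such centers has size at most $k/p$. Guess this offset and $X$.

For each band, let $W$ be the set of its vertices $i$ with $d(i,X)>\alpha NR_q(i)$. If $W$ is nonempty, run Algorithm 1 on it for every budget from $0$ to $k$, with the radii $\alpha NR_q$ rounded as in (ii). There are $O(p/\varepsilon)$ distinct radii. If $k_W$ optimal centers outside $X$ serve this band, the run with budget $k_W$ covers at least as many vertices of $W$ as the optimal solution serves. The numbers $k_W$ sum to at most $k-|X|$. Dynamic programming over the bands therefore finds budgets of total at most $k-|X|$ whose centers, together with $X$, serve $n-q$ vertices at ratio at most $(3+\varepsilon)\alpha$. Trying all guesses and keeping the best feasible solution takes time $n^{O(k/p+p/\varepsilon)}$.
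\end{proof}

By Theorem~\ref{thm:hard}, the constant $3$ in (i) and (ii) cannot be lowered for any fixed bound $t\ge6$ or $\Delta\ge4$, unless $\mathrm{P}=\mathrm{NP}$.

\subsection{A refined algorithm}

Algorithm 1 visits exponentially many prices when there are many distinct radii. The refined algorithm finds two close pairs by bisection instead. It then passes from the family of one pair to the family of the other, at the cost of one additional center.

Number the vertices of $W$ as $1,2,\dots$ in nondecreasing order of $R$. For a price $\lambda$, define successively
$$a_i(\lambda)=\min\Bigl\{1,\ \min_{s\in B(i)}\Bigl(\lambda-\sum_{j<i:\ s\in B(j)}a_j(\lambda)\Bigr)\Bigr\}.$$
No load exceeds $\lambda$. If $a_i(\lambda)<1$, then some $s\in B(i)$ receives load $\lambda$ from the vertices up to $i$, and hence none from later ones. So $(a(\lambda),\lambda)$ is proper. Moreover,
$$|a_i(\lambda)-a_i(\lambda')|\le|\lambda-\lambda'|+\sum_{j<i}|a_j(\lambda)-a_j(\lambda')|,$$
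and induction gives
\begin{equation}\label{eq:sens}
\|a(\lambda)-a(\lambda')\|_1\le2^n|\lambda-\lambda'| .
\end{equation}
Write $\F_\lambda=\Ext(\emptyset;a(\lambda),\lambda)$, with ties broken by a fixed rule. Note that $\F_n=\emptyset$.

\begin{algorithm}[ht]
\caption{A Refined Algorithm for the Covering Problem.}
{\bf Input:} A set $W$, radii $R$, and a budget $k$.\\
{\bf Output:} A set of at most $k+1$ centers.
\begin{description}
\item[Step 1] If $|\F_0|\le k$, output the centers of $\F_0$ and stop.
\item[Step 2] Starting from $[0,n]$, bisect to find $\lambda<\lambda'$ with $|\F_\lambda|>k$, $|\F_{\lambda'}|\le k$ and $\lambda'-\lambda<1/(2^n+k)$. Set $\F:=\Ext(\F_\lambda;a(\lambda'),\lambda')$.
\item[Step 3] Perform the updates below in order. As soon as $|\F|=k+1$, initially or after an update, go to Step 4.
\begin{enumerate}
\item[(a)] For each $H\in\F_{\lambda'}$ in turn, first update $\F:=\F\cup\{H\}$. Then, for each other star $F\in\F$ whose core meets the core of $H$, update $\F:=\Ext(\F\setminus\{F\};a(\lambda'),\lambda')$.
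\item[(b)] For each $F\in\F\setminus\F_{\lambda'}$, update $\F:=\F\setminus\{F\}$.
\end{enumerate}
\item[Step 4] Output the centers of $\F$.
\end{description}
\end{algorithm}

\begin{lem}\label{lem:refined}
Algorithm 2 runs in polynomial time and outputs at most $k+1$ centers that cover at least $\lfloor LP(W,R,k)\rfloor$ vertices.
\end{lem}
\begin{proof}
If the algorithm stops in Step 1, it covers all of $W$. Otherwise Step 2 makes $O(n)$ bisections, on dyadic numbers with $O(n)$ bits. Its two pairs are close by \eqref{eq:sens}, and together they have at most $2n$ stars.

Consider Step 3 without its stopping rule. By Observation~\ref{obs:ext}, the cores of $\F$ are pairwise disjoint at the start, and so are the cores of $\F_{\lambda'}$. While a star $H$ is processed in (a), $\Ext$ creates no new intersection of cores. So the cores of $\F\setminus\{H\}$ stay pairwise disjoint, and after at most $2n$ deletions all cores of $\F$ are pairwise disjoint again. A star of $\F_{\lambda'}$ is never deleted, since its core does not meet the core of another star of $\F_{\lambda'}$. Thus $\F\supseteq\F_{\lambda'}$ throughout (b), and $\F=\F_{\lambda'}$ at the end. Initially and after every update, $\F$ covers all $i$ with $a_i(\lambda')<1$. In (a) this is ensured by $\Ext$, and in (b) by $\F\supseteq\F_{\lambda'}$.

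The size of $\F$ starts at $k+1$ or more, ends at $k$ or less, and falls by at most one in each update. So it equals $k+1$ at some moment. At that moment at least $k$ stars of $\F$ have pairwise disjoint cores, and Observation~\ref{obs:count} applies.
\end{proof}

Lemma~\ref{lem:refined} gives the following guarantee on all instances.

\begin{thm}\label{thm:plus}
For every {\rm IF$k$CO} instance one can find in polynomial time a solution of fairness ratio at most $\min\{3\,\OPT,2\}$ with at most $k+1$ centers and at most $q$ outliers. The same ratio can be obtained with at most $k$ centers and at most $q+(n-q)/(k+1)$ outliers.
\end{thm}
\begin{proof}
Run Algorithm 2 with $W=V$ and $R=\hat\alpha NR_q$, and keep the better of the resulting solution and that of Theorem~\ref{thm:han}. For the second claim, suppose that there are $k+1$ centers. Assign exactly $n-q$ served vertices to them, close a center that receives the fewest, and declare its vertices outliers.
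\end{proof}

On large instances of Theorem~\ref{thm:hard} we have $1\le\delta k$ and $(n-q)/(k+1)\le\delta n$. So the lower bound applies to both forms of Theorem~\ref{thm:plus}.

\section{Discussions}

The function $\min\{3\alpha,2\}$ separates the NP-hard gaps of the IF$k$CO from the easy ones. Its two branches have different sources. Under the promise $\OPT\le\alpha$ with $\alpha\ge2/3$, the density argument of Han et al.~\cite{hxxy} already gives the best possible ratio. For smaller $\alpha$ the limit is the factor $3$, just as for two freely chosen radii. Since the case $q=0$ has a $2$-approximation \cite{p}, outliers make the individually fair $k$-center strictly harder unless $\mathrm{P}=\mathrm{NP}$. They have no such effect on the ordinary $k$-center \cite{cgk}.

The main question left open is whether the additional center in Theorem~\ref{thm:plus} can be removed in polynomial time when the radii vary widely. Theorem~\ref{thm:gap} shows that, unless $\mathrm{P}=\mathrm{NP}$, no gap reduction can rule this out. Our hard instances are shortest-path metrics, so the threshold in Euclidean spaces is also open.

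\end{document}
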